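\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\par\textit{Remark: }}{\par}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Multi-Round Symmetric Private Information Retrieval against Omniscient Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider \emph{symmetric private information retrieval (SPIR)} over $r$ rounds of queries and answers. A database of $K\ge2$ files is replicated at $N$ servers. Any $T$ servers may collude, any $E$ may be tapped, and an omniscient adversary overwrites the answers of up to $B$ servers. The user is honest, must decode with zero error, and is charged only for download. Let $M=\max(T,E)$ and $N>2B+M$. Wang and Skoglund showed that the one-round capacity is $1-\frac{2B+M}{N}$. We determine the capacity for every $r$, under two extensions of their privacy constraints.
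If the colluding servers and the eavesdropper may learn which answers were overwritten, but nothing more, the capacity is given by an explicit min--max recursion. It equals $1-\frac{B+M}{N}$ for $r=2$ and converges geometrically to $1-\frac{M}{N-B}$ without reaching it. If this concession is not made, the capacity is $1-\frac{B+M}{N}$ for every $r\ge2$. In both cases, for $r\ge2$, the necessary and sufficient common randomness falls from $\frac{M}{N-2B-M}$ to $\frac{M}{N-B-M}$ times the file size.
Finally, suppose that privacy from the colluding servers and from the eavesdropper is required only under attacks that they steer themselves. Then the hypothesis on $N$ can be weakened to $N>\max(2B,B+M)$, which is necessary, and the supremum of the capacity over $r$ is again $1-\frac{M}{N-B}$.
\end{abstract}

\section{Introduction}
A user who reads a record from a remote database may wish to hide which record it is. The owner of the database may in turn wish to release that record and no other. Private information retrieval (PIR) meets the first demand, and symmetric private information retrieval (SPIR) meets both.

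Both problems originate in computer science~\cite{chor,gertner}, where a record is a bit and all communication is counted. For large files it is customary to count only the download, and the best ratio of file size to download is called the capacity. Sun and Jafar found the capacities of PIR and SPIR with replicated databases~\cite{sjpir,sjspir}. They also showed that several rounds do not raise the PIR capacity~\cite{sjmulti}. Banawan and Ulukus settled one-round PIR with colluding and Byzantine servers~\cite{bu}.

Our starting point is the work of Wang and Skoglund~\cite{ws} on SPIR with $T$ colluding, $B$ corrupted and $E$ tapped servers out of $N$, a problem they call T-BESPIR. With $M=\max(T,E)$, they prove that the capacity is $1-\frac{2B+M}{N}$. The case $E=0$ is their main theorem. Later one-round results concern coded storage~\cite{taj,holz,sunzhang}, arbitrary collusion and eavesdropping patterns~\cite{cheng}, and Byzantine servers that try to leak the database~\cite{nomeir}.

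Another line of work reduces the penalty $2B$, and is the closest to ours. Wang, Sun and Skoglund~\cite{wss} obtain the one-round SPIR capacity $1-\frac{B+T}{N}$ by allowing a vanishing error probability and hiding part of the communication from the adversary. Yao, Liu and Kang~\cite{ylk} use up to $B+1$ rounds to identify Byzantine servers, in a model without collusion, common randomness or database-privacy. Their scheme downloads equally from all servers, and its rate tends to $1-\frac{B+1}{N}$ as the number of files grows.

In this work, we keep the omniscient adversary, the zero-error requirement and the uncharged upload of~\cite{ws}, and we allow $r$ rounds. An interactive user reacts to errors, so one must decide whether this reaction may reveal the \emph{error pattern}, that is, which answers were overwritten. For $N>2B+M$ we solve both versions of the problem for every $r$. If the pattern may be revealed, Theorem~\ref{thm:open} gives the capacity by a recursion whose first term is the result of~\cite{ws}. Two rounds give $1-\frac{B+M}{N}$, the rate of~\cite{wss} with neither of its relaxations. More rounds approach $1-\frac{M}{N-B}$, the capacity when the corrupted servers are known in advance. If the pattern must stay hidden, Theorem~\ref{thm:hidden} shows that the capacity is $1-\frac{B+M}{N}$ for all $r\ge2$. Theorem~\ref{thm:local} reaches the smallest possible number of servers, $N>\max(2B,B+M)$, when the colluding servers and the eavesdropper need only be kept ignorant under their own attacks. We also show that every rate above $1-\frac{B+M}{N}$ needs an upload at least proportional to the file size.

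Several of our tools are borrowed. The basic block of our schemes is the scheme of~\cite{ws}. We make up for lost answers as in communication-efficient secret sharing~\cite{huang,staircase}, which Bitar and Jaggi~\cite{bj} combined with hashing against a limited adversary. Discarding parties once they are caught is known as player elimination~\cite{hmp}; see~\cite{ekn} for related ideas in PIR. The converse uses the monotonicity argument of secret-key agreement~\cite{maurer,ac}. The threshold in Theorem~\ref{thm:local} parallels that of two-way perfectly secure message transmission~\cite{ddwy}, and its proof adapts the syndrome technique of that area~\cite{ks,sz} and precomputed oblivious transfer~\cite{beaver}.

\section{Model}
\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$. A superscript $i$ collects rounds $1$ to $i$, and a set of nodes as a subscript collects the variables of those nodes. All random variables have finite ranges, and logarithms are to base $q$. Throughout, $K\ge2$, $1\le B,T\le N$, $0\le E\le N$, and
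\[
M=\max(T,E),\qquad h=N-B,\qquad m=N-B-M .
\]

\subsection{Problem Description}
\noindent{\bf Database and common randomness:}
The files $W_1,\dots,W_K$ are independent and uniform on $\Fq^L$, where $q\ge N$. Each of the $N$ nodes (servers) stores all files, together with an independent random variable $S$ that the user does not know. We call $\Omega=(W_{[1:K]},S)$ the state.

\noindent{\bf User queries:}
The desired index $\kappa$ is uniform on $[1:K]$ and independent of $\Omega$. Let $V^i$ be the user's transcript after round $i$, consisting of the queries sent and the answers received, and let $V=V^r$. In round $i$ the user draws the queries $Q_i=(Q_{1,i},\dots,Q_{N,i})$ from a distribution that depends only on $\kappa$ and $V^{i-1}$. This covers a user who keeps private randomness between rounds, because such randomness is independent of the state given $\kappa$ and the transcript.

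\noindent{\bf Node answers:}
Node $n$ sends $A_{n,i}\in\Fq^{\ell_{n,i}}$, a function of $\Omega$ and its queries $Q_n^i$. The length $\ell_{n,i}\ge0$ is a function of $Q_n^i$. For a set of nodes $\calN$ let $Z_{\calN,i}=(Q_{\calN,i},A_{\calN,i})$ and $Z_\calN=Z_\calN^r$. Here the answers are taken as sent, before any overwriting.

\noindent{\bf Adversary:}
The adversary knows $\kappa$ and sees all queries and answers, including those of the current round. An \emph{attack} is a randomized rule that uses this knowledge to replace answers, either by strings of the same length or by a symbol $\bot$ that stands for a malformed packet. Let $\calB_i$ be the set of nodes whose answer is changed in round $i$. We require $|\calB_1\cup\dots\cup\calB_r|\le B$, and we call $\calB^r$ the \emph{error pattern}. A \emph{silencing attack} replaces all answers of a fixed set of at most $B$ nodes by $\bot$ and does nothing else.

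\noindent{\bf Multi-round T-BESPIR:}
A scheme must meet the following constraints under every attack, for all $k$ and $i$, and for all node sets with $|\calT|\le T$ and $|\calE|\le E$.
\begin{itemize}
\item \emph{Decodability:} a fixed function of $(\kappa,V)$ always equals $W_\kappa$. Every fixed list of replacements is an attack, so this also holds against an adversary who knows $\Omega$.
\item \emph{Database-privacy:} with $W_{\bar k}$ denoting the files other than $W_k$,
\begin{equation}
I(W_{\bar k};V\mid\kappa=k)=0. \label{eq:db}
\end{equation}
\item \emph{User-privacy and secrecy from the eavesdropper:}
\begin{align}
I(\kappa;Q_{\calT,i}\mid\Omega,Q_\calT^{i-1},\Lambda^{i-1})&=0, \label{eq:user}\\
I(W_{[1:K]};Z_{\calE,i}\mid Z_\calE^{i-1},\Lambda^{i-1},\kappa=k)&=0. \label{eq:eve}
\end{align}
\end{itemize}
There are two choices for $\Lambda_i$. With an \emph{open pattern}, $\Lambda_i=\calB_i$, so each round may reveal which earlier answers were changed, and nothing else. This lets the user stop querying a node that has been caught. It also lets an omniscient adversary pass a few bits of what it knows to the observers, through its choice of pattern. With a \emph{hidden pattern}, $\Lambda_i$ is constant. By the chain rule, \eqref{eq:user} and \eqref{eq:eve} are then equivalent to
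\begin{equation}
I(\kappa;\Omega,Z_\calT)=0,\qquad I(W_{[1:K]};Z_\calE\mid\kappa=k)=0, \label{eq:plain}
\end{equation}
which are the constraints of~\cite{ws} applied to the whole interaction. For $r=1$ the two choices coincide.

\begin{definition}
The download $D$ of a scheme is the supremum of $\Ex[\sum_{n,i}\ell_{n,i}\mid\kappa=k]$ over all $k$ and all attacks. The rate is $R=L/D$, and the secrecy rate is $H(S)/L$.
\end{definition}

\begin{definition}
The $r$-round capacity at secrecy rate $\rho$ is the supremum of $\limsup R$ over all sequences of $r$-round schemes with $L\to\infty$ and $\limsup H(S)/L\le\rho$. It is zero if no such sequence exists.
\end{definition}

Overwritten answers count towards $D$. Our converses bound the expected download, while our schemes meet their bounds in every execution.

\section{Main Result}
\subsection{Open Pattern}
For $u\in[0:B]$ define
\[
d_1(u)=\frac{h+u}{m-u},\qquad d_2(u)=\frac{h+u}{m},
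\]
and for $r\ge3$,
\begin{equation}
d_r(u)=\min_{x\ge0}\ \max_{v\in[0:u]}\Big\{(h+u)x+\big(1-(m+v)x\big)^+\,d_{r-2}(v)\Big\}. \label{eq:rec}
\end{equation}
One should read $d_r(u)$ as the download per desired symbol when $r$ rounds remain and $B-u$ corrupted nodes have been caught. The one-round capacity of~\cite{ws} is $1/d_1(B)$, and it needs secrecy rate $\frac{M}{N-2B-M}$.

\begin{theorem}\label{thm:open}
Let $N>2B+M$ and $r\ge2$. The $r$-round capacity of T-BESPIR with an open pattern is
\[
C_r^{\mathrm{open}}=
\begin{cases}
1/d_r(B), & \text{if } \rho\ge\frac{M}{N-B-M},\\
0, & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $N>2B+M$ and $\beta=h/m$. Put $y_1=\frac{m-1}{1+\beta}$, $y_2=m$ and $y_r=m+1+\beta y_{r-2}$. For all $r\ge2$,
\[
\beta+\frac1{y_r}\le d_r(B)\le\beta+\frac{B}{y_r}.
\]
The bounds coincide for $B=1$. For every $B$ and $\rho\ge M/m$, the gap $1-\frac{M}{N-B}-C_r^{\mathrm{open}}$ is positive and is $\Theta(\beta^{-r/2})$ as $r\to\infty$.
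\end{corollary}

\begin{remark}
For $N=4$ and $B=M=1$ the capacities are as follows. The first is that of~\cite{ws}, and the second equals the rate of~\cite{wss}.
\[
\begin{array}{c|ccccccc}
r&1&2&3&4&5&6&\to\infty\\ \hline
C_r^{\mathrm{open}}&1/4&1/2&9/16&3/5&21/34&12/19&2/3
\end{array}
\]
\end{remark}

\subsection{Hidden Pattern}
\begin{theorem}\label{thm:hidden}
Let $N>2B+M$ and $r\ge2$. The $r$-round capacity of T-BESPIR with a hidden pattern is
\[
C_r^{\mathrm{hidden}}=
\begin{cases}
1-\frac{B+M}{N}, & \text{if } \rho\ge\frac{M}{N-B-M},\\
0, & \text{otherwise.}
\end{cases}
\]
If instead $N\le2B+T$, no scheme with a hidden pattern exists for any $r$.
\end{theorem}

\section{T-BESPIR with an Open Pattern}
\subsection{Achievability}\label{sec:ach}
The scheme spends its rounds in pairs, following two principles.
\begin{itemize}
\item Data is downloaded without protection against errors. In the next round the user privately asks all active nodes whether each answer was correct, which costs a download independent of $L$.
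\item Nodes that fail this test are dropped. Their lost answers are made up for by retrieving a shorter part of the same file from the remaining nodes.
\end{itemize}

\noindent{\bf Blocks.}
Fix distinct $\lambda_1,\dots,\lambda_N\in\Fq$. A \emph{block} is the following use of the scheme of~\cite{ws}. All nodes can compute a vector $F$, the \emph{table}. The user has vectors $e_1,\dots,e_\delta$ of the same length, the \emph{selectors}, and draws fresh uniform vectors $U_1,\dots,U_M$. Each active node $n$ receives
\begin{equation}
\sum_{j=1}^M\lambda_n^{j-1}U_j+\sum_{j=1}^{\delta}\lambda_n^{M+j-1}e_j . \label{eq:query}
\end{equation}
It takes the inner product with $F$ and adds $\sum_{j=1}^M\lambda_n^{j-1}S_j$, where $S_1,\dots,S_M$ are the next unused symbols of a uniform string $S$. Its answer is therefore $f(\lambda_n)$, where
\begin{equation}
f(z)=\sum_{j=1}^M X_jz^{j-1}+\sum_{j=1}^{\delta}\langle e_j,F\rangle z^{M+j-1},\qquad X_j=\langle U_j,F\rangle+S_j . \label{eq:poly}
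\end{equation}
The answers form a word of a Reed--Solomon code of dimension $M+\delta$.

\noindent{\bf The procedure $\mathsf P_r$.}
The input is a set $\calN$ of $h+u$ active nodes and a number $L'$. The other $B-u$ nodes are known to have been corrupted, so at most $u$ nodes of $\calN$ are ever corrupted. The procedure retrieves the last $L'$ symbols of $W_k$, called the wanted symbols and numbered from $1$ to $L'$. It does nothing if $L'=0$. The full scheme is $\mathsf P_r$ with $u=B$ and $L'=L$.

Every query carries a \emph{header} that lists the active sets used so far. From it the nodes derive the number of blocks, their tables, and the symbols of $S$ to be used. Inactive nodes receive only the header and send nothing.

$\mathsf P_1$ runs $\lceil L'/(m-u)\rceil$ blocks with $\delta=m-u$. The table is the database, and the selectors are the unit vectors of the wanted symbols, completed by zero vectors. The code has length $h+u$ and dimension $h-u$, so it corrects $u$ errors.

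For $r=2$ put $x=1/m$. For $r\ge3$ let $x$ be a fixed minimizer in~\eqref{eq:rec}. All terms of~\eqref{eq:rec} equal $(h+u)x$ for $x\ge1/m$, so a minimizer exists and satisfies $x\le1/m$. For $r=3$ we choose it with $x\ge\frac1{2m}$. This is possible because for $x\le\frac1{2m}$ the term $v=u$ is at least $(h+u)\frac{1-2ux}{m-u}\ge\frac{h+u}{m}$, which is the value attained at $x=1/m$. Let $t=\lceil xL'\rceil$. For $r\ge2$, $\mathsf P_r$ has three steps.

\emph{Step 1 (data round):} Run $t$ blocks with the database as table and $\delta=m+u$. In block $\tau$, the selector $e_j$ is the unit vector of wanted symbol number $(j-1)t+\tau$, or zero if that number exceeds $L'$.

\emph{Step 2 (check round):} For each $\nu\in\calN$ define a table $F_\nu$ with one entry for each pair $(\theta,a)$, where $\theta$ is a list of $t$ query vectors and $a\in\Fq^t$. The entry is $1$ if node $\nu$ would have answered $\theta$ with $a$ in Step 1, and $0$ otherwise. Every node can compute $F_\nu$ from the database and the symbols of $S$ used in Step 1. Run one block on $F_\nu$ with $\delta=1$. Its selector is the unit vector of the pair that the user actually sent to and received from $\nu$, or zero if $\bot$ was received.

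The code of this block has distance $h+u-M=m+u\ge2u+1$, because $m>B$. The user therefore learns exactly which answers of Step 1 were changed.

\emph{Step 3:} Let $\calN'$ be the set of active nodes whose answer in Step 1 was unchanged. Then $|\calN'|=h+v$ for some $v\in[0:u]$. Run $\mathsf P_{r-2}$ on $\calN'$ for the wanted symbols whose number exceeds $(m+v)t$. There are at most $(1-(m+v)x)^+L'$ of them. In particular there are none if $r=2$.

\noindent{\bf Decodability.}
After Step 3 the user knows, by induction, all coefficients of degree at least $M+m+v=h+v$ in each polynomial of Step 1. The $h+v$ correct values received from $\calN'$ determine the other coefficients. Hence all wanted symbols are recovered.

\noindent{\bf Privacy.}
The header of round $i$ is a function of $\calB^{i-1}$. Condition on $\kappa$, $\Omega$ and all events before round $i$. By~\eqref{eq:query} and the invertibility of Vandermonde matrices, the query vectors of any $M$ or fewer nodes are independent and uniform. This gives~\eqref{eq:user}.

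Now condition on $\kappa$, the database, all events before round $i$, the symbols of $S$ used before round $i$, and $Q_i$. The tables are then fixed, and the unused symbols of $S$ are still uniform, since nothing so far depends on them. So the $X_j$ of all blocks of the round are independent and uniform. By~\eqref{eq:poly}, so are the answer symbols of any $M$ or fewer nodes. Thus the law of $Z_{\calE,i}$, given the database and the past, depends only on the header. This gives~\eqref{eq:eve}.

The remaining coefficients in~\eqref{eq:poly} are symbols of $W_k$, zeros, or bits that say whether an earlier answer was changed. Hence all queries, sent answers and received answers can be generated round by round from $(k,W_k)$ and independent randomness. This gives~\eqref{eq:db}.

\noindent{\bf Download and common randomness.}
We claim that $\mathsf P_r$ downloads at most $d_r(u)L'+rN^2$ symbols. This is immediate for $r\le2$. For $r\ge3$, by induction and~\eqref{eq:rec}, the download is at most
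\[
(h+u)(xL'+1)+N^2+d_{r-2}(v)\big(1-(m+v)x\big)^+L'+(r-2)N^2\le d_r(u)L'+rN^2 .
\]
Next, for $r\ge2$, $\mathsf P_r$ uses at most $L'/m+rN$ blocks, where the second term covers rounding and checks. For $r=2$ this is clear. For $r=3$ the coefficient of $L'$ is at most
\[
x+\frac{(1-(m+v)x)^+}{m-v}=\max\Big(x,\frac{1-2vx}{m-v}\Big)\le\frac1m ,
\]
since $\frac1{2m}\le x\le\frac1m$. For $r\ge4$ it is at most $x+(1-mx)/m=1/m$ by induction. Each block consumes $M$ symbols of $S$. As $L\to\infty$, the scheme therefore achieves rate $1/d_r(B)$ with secrecy rate $M/m$.

\subsection{Converse}\label{sec:conv}
Everything in this section holds for both choices of $\Lambda_i$. Fix a scheme and condition on $\kappa=k$, unless stated otherwise. The first lemma says that $M$ untouched nodes see almost nothing of the desired file, even though the queries adapt to an omniscient attack.

\begin{lemma}\label{lem:leak}
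Let $|\calM|\le M$. Under any attack that never changes an answer from $\calM$, we have $I(W_k;Z_\calM)\le rN$. If the attack is also a silencing attack, then $I(W_k;Z_\calM)=0$.
\end{lemma}
\begin{proof}
Suppose that $M=E$. The chain rule and~\eqref{eq:eve} give
\[
I(W_{[1:K]};Z_\calM,\Lambda^r)\le\sum_iH(\Lambda_i)\le rN ,
\]
and the sum is zero for a silencing attack.

Suppose that $M=T$, and pick $k'\ne k$. Since $\calM$ is untouched, $Z_\calM$ is a function of $V$. For a silencing attack $\Lambda^r$ is constant, so~\eqref{eq:plain} holds and $(\Omega,Z_\calM)$ has the same law under $k$ and $k'$. Under $k'$, \eqref{eq:db} makes $Z_\calM$ independent of $W_k$. This proves the second claim.

For a general attack, let $\Gamma\le2^{rN}$ be the number of values that $\Lambda^r$ takes with positive probability when $\kappa=k$. Redefine the attack for $\kappa=k'$ as follows. It draws one of these values uniformly in advance and realizes it by writing $\bot$. (With a hidden pattern it does nothing.) Let $P$ and $P'$ be the laws given $\kappa=k$ and $\kappa=k'$. The law of $(\Omega,Q_\calM^r,\Lambda^r)$ factors as
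\[
P(\omega,\theta^r,b^r)=P(\omega)\prod_{i=1}^rP(\theta_i\mid\omega,\theta^{i-1},b^{i-1})\,P(b_i\mid\omega,\theta^i,b^{i-1}),
\]
and likewise for $P'$. Take a point of positive $P$-probability. The pattern factors are at most $1$ under $P$. Under $P'$ they equal $P'(b_i\mid b^{i-1})$, and their product is $1/\Gamma$. By induction on $i$, each prefix of the point has positive probability under both laws, and so by~\eqref{eq:user} the next query factor is the same under both. Hence $P\le\Gamma P'$ on these variables.

The pair $(W_k,Z_\calM)$ is a fixed function of $(\Omega,Q_\calM^r)$, and under $P'$ its two parts are independent by~\eqref{eq:db}. Thus $P(w,z)\le\Gamma P(w)P'(z)$, and
\[
I(W_k;Z_\calM)\le\sum_{w,z}P(w,z)\log\frac{P(w,z)}{P(w)P'(z)}\le\log\Gamma\le rN. \qedhere
\]
\end{proof}

We now build attacks that spoil two rounds of a node's answers before the user can react. Let $s=\lfloor r/2\rfloor$. For $j\le s$, \emph{stage} $j$ consists of rounds $2j-1$ and $2j$. Stage $s+1$ is round $r$ if $r$ is odd, and is empty otherwise. Let $\bar\ell_{n,j}$ be the total length of the answers of node $n$ in stage $j$. A chain
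\[
\emptyset=\calC_0\subseteq\calC_1\subseteq\dots\subseteq\calC_s,\qquad|\calC_j|=B-u_j,\qquad B=u_0\ge u_1\ge\dots\ge u_s\ge0,
\]
defines an attack, stage by stage:
\begin{itemize}
\item Throughout stage $j\le s+1$, the answers of $\calC_{j-1}$ are replaced by $\bot$.
\item In round $2j-1$, for $j\le s$, the answers of $\calC_j\setminus\calC_{j-1}$ are \emph{resampled}. That is, they are replaced by a fresh sample from their joint conditional law given $V^{2j-2}$, $Q_{2j-1}$, and the answers of the nodes outside $\calC_j$ in this round. This law is computed under the attack defined so far.
\item In round $2j$, the answers of $\calC_j\setminus\calC_{j-1}$ are replaced by $\bot$.
\end{itemize}

\begin{lemma}\label{lem:delay}
The expectation $\Ex\,\bar\ell_{n,j}$ depends on the chain only through $\calC_1,\dots,\calC_{j-1}$.
\end{lemma}
\begin{proof}
These sets determine the attack before stage $j$. Resampling some variables from their conditional law given the others preserves the joint law. So the law of $V^{2j-1}$ is the same as if $\calC_j$ were equal to $\calC_{j-1}$. That law determines the law of all queries up to the end of stage $j$, and the queries determine the lengths.
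\end{proof}

\begin{lemma}\label{lem:cut}
Let $\calC_s$, $\calM$ and $\calF$ be disjoint, with $|\calM|=M$ and $|\calF|=2u_s$. Under the attack above,
\begin{equation}
L-rN\le\sum_{j=1}^s\ \sum_{n\notin\calC_j\cup\calM}\Ex\,\bar\ell_{n,j}+\sum_{n\notin\calC_s\cup\calM\cup\calF}\Ex\,\bar\ell_{n,s+1}. \label{eq:cut}
\end{equation}
\end{lemma}
\begin{proof}
Let $V^-$ be $V$ without the answers of $\calF$ in stage $s+1$. We first show that $V^-$ determines $W_k$, by the two-set argument of~\cite{bu,ws}. For even $r$ there is nothing to prove. For odd $r$, take two executions with the same $V^-$ and with states $\omega$ and $\omega'$. Split $\calF$ into halves $\calF_1$ and $\calF_2$. Complete $V^-$ by the last answers of $\calF_1$ under $\omega$ and those of $\calF_2$ under $\omega'$. This transcript can arise from $\omega$ with $\calC_s\cup\calF_2$ corrupted, and from $\omega'$ with $\calC_s\cup\calF_1$ corrupted. Both sets have size $B$, so decodability forces $\omega$ and $\omega'$ to contain the same $W_k$. With Lemma~\ref{lem:leak} we obtain
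\begin{equation}
I(\Omega;V^-\mid Z_\calM)\ge H(W_k\mid Z_\calM)\ge L-rN. \label{eq:phi}
\end{equation}

Now reveal $V^-$ piece by piece. Let $Y$ be the part revealed so far, let $Z$ be its restriction to the nodes of $\calM$, and put $\Phi=I(\Omega;Y\mid Z)$. Initially $\Phi=0$. Each round $i$ is revealed in four steps.
\begin{enumerate}
\item The queries. They are independent of $\Omega$ given $Y$, so
$I(\Omega;Y,Q_i\mid Z,Q_{\calM,i})\le I(\Omega;Y,Q_i\mid Z)=\Phi$.
\item The answers $A=A_{\calM,i}$. They are a function of $(\Omega,Z)$, so
$I(\Omega;Y,A\mid Z,A)\le I(\Omega,A;Y\mid Z)=\Phi$.
\item The answers $A'$ that are counted in~\eqref{eq:cut}. They raise $\Phi$ by $I(\Omega;A'\mid Y)\le H(A'\mid Y)$. This is at most their expected total length, because $Y$ determines their lengths.
\item The resampled answers and the symbols $\bot$. They are independent of $\Omega$ given $Y$, so $\Phi$ does not change.
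\end{enumerate}
The final value of $\Phi$ is the left side of~\eqref{eq:phi}, and it is at most the right side of~\eqref{eq:cut}.
\end{proof}

\subsubsection{The proof for $C_r^{\mathrm{open}}\le1/d_r(B)$}
Fix $u_1,\dots,u_s$ and order the nodes uniformly at random. Let $\calC_j$ be the first $B-u_j$ nodes, $\calM$ the last $M$ nodes, and $\calF$ the $2u_s$ nodes just before $\calM$. Since $N>2B+M$, Lemma~\ref{lem:cut} applies. Averaging over the order as well as the execution, put
\[
\xi_j=\frac{1}{h+u_{j-1}}\,\Ex\sum_{n\notin\calC_{j-1}}\bar\ell_{n,j},\qquad j\in[1:s+1].
\]
By Lemma~\ref{lem:delay}, $\xi_j$ is a function of $u_1,\dots,u_{j-1}$ alone. For even $r$ we have $\xi_{s+1}=0$.

Given $\calC_1,\dots,\calC_{j-1}$, the expected lengths in stage $j$ are fixed, and the nodes outside $\calC_{j-1}$ are in uniformly random order. Each node counted in stage $j$ of~\eqref{eq:cut} therefore contributes $\xi_j$ on average. So every sequence $u_1,\dots,u_s$ satisfies
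\begin{align}
\sum_{j=1}^s(m+u_j)\xi_j+(m-u_s)\xi_{s+1}&\ge L_0, \label{eq:gain}\\
\sum_{j=1}^{s+1}(h+u_{j-1})\xi_j&\le D, \label{eq:cost}
\end{align}
with $L_0=L-rN$.

We prove the following by induction on $r$, for every $u_0\in[0:B]$ and every real $L_0$. If nonnegative functions $\xi_j(u_1,\dots,u_{j-1})$, with $\xi_{s+1}=0$ for even $r$, satisfy~\eqref{eq:gain} for all sequences, then for some sequence the left side of~\eqref{eq:cost} is at least $d_r(u_0)L_0^+$.

We may assume $L_0>0$. For $r=1$, \eqref{eq:gain} says that $\xi_1\ge L_0/(m-u_0)$. For $r=2$, the choice $u_1=0$ gives $\xi_1\ge L_0/m$. For $r\ge3$, write $\xi_1=xL_0$, and let $u_1=v$ attain the maximum in~\eqref{eq:rec} for this $x$ and $u=u_0$. With $u_1$ fixed, the functions $\xi_2,\xi_3,\dots$ satisfy the hypothesis for $r-2$ rounds, with $v$ in place of $u_0$ and $(1-(m+v)x)L_0$ in place of $L_0$. Hence for some sequence the left side of~\eqref{eq:cost} is at least
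\[
(h+u_0)xL_0+d_{r-2}(v)\big(1-(m+v)x\big)^+L_0\ge d_r(u_0)L_0 .
\]
This completes the induction. Therefore $D\ge d_r(B)(L-rN)$, and the bound follows as $L\to\infty$.

\subsubsection{The proof for $\rho\ge\frac{M}{N-B-M}$}\label{sec:rho}
This argument assumes only $N>B$. Silence $B$ nodes, and let $\calH$ be the other $h$ nodes. Queries are independent of $\Omega$ given the transcript, and answers are functions of $\Omega$ and the queries. Hence
\[
J:=I(\Omega;V)=\sum_iH(A_{\calH,i}\mid V^{i-1},Q_i).
\]
For any $\calM\subseteq\calH$ of size $\mu=\min(M,h)$,
\begin{align*}
J&=I(\Omega;Z_\calM)+I(\Omega;V\mid Z_\calM)\\
&\stackrel{(a)}{\ge}\sum_iH(A_{\calM,i}\mid Z_\calM^{i-1},Q_{\calM,i})+L\\
&\ge\sum_iH(A_{\calM,i}\mid V^{i-1},Q_i)+L .
\end{align*}
In $(a)$, the first term comes from the chain rule, and the second from decodability and Lemma~\ref{lem:leak}. By Han's inequality~\cite[Thm.~17.6.1]{cover}, the average conditional entropy of $\mu$ out of $h$ variables is at least $\mu/h$ times their joint conditional entropy. Averaging over $\calM$ thus gives $J\ge\frac{\mu}{h}J+L$. This forces $\mu<h$, so that $m>0$ and $J\ge hL/m$.

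Clearly $J\le D$. By~\eqref{eq:db}, also $J=I(W_k,S;V\mid W_{\bar k})\le L+H(S)$. Hence every scheme satisfies
\begin{equation}
m>0,\qquad D\ge\frac hmL,\qquad H(S)\ge\frac MmL . \label{eq:silent}
\end{equation}
This completes the proof of Theorem~\ref{thm:open}.

\subsection{The Proof of Corollary~\ref{cor}}\label{sec:cor}
By~\eqref{eq:rec}, $d_r(0)=\beta$ and $d_r(u)$ is nondecreasing in $u$. We show by induction that $\beta+1/y_r\le d_r(u)\le\beta+u/y_r$ for $u\ge1$ and $r\ge2$. For $r=2$ this is clear.

Let $r\ge3$, and write $d_{r-2}(v)=\beta+v/\eta_v$ for $v\ge1$. Then $\eta_1=y_{r-2}$ and $m+v+\beta\eta_v\ge y_r$. For $r\ge4$ both facts follow from the induction hypothesis. For $r=3$ they follow from $\eta_v=\frac{m-v}{1+\beta}$.

For $x\le1/m$, the term $v=0$ in~\eqref{eq:rec} equals $\beta+ux$. For $v\ge1$ and $x\le\frac1{m+v}$, the term $v$ equals
\begin{equation}
\beta+ux+\frac{v}{\eta_v}\big(1-(m+v+\beta\eta_v)x\big). \label{eq:term}
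\end{equation}
For $\frac1{m+v}\le x\le\frac1m$ it equals $(h+u)x\le\beta+ux$. Taking $x=1/y_r$ gives the upper bound.

For the lower bound it suffices to take $u=1$. Both terms equal $\beta+1/y_r$ at $x=1/y_r$. To the right of this point the term $v=0$ increases. To the left of it, \eqref{eq:term} has slope $1-y_r/y_{r-2}<0$. So $d_r(1)=\beta+1/y_r$. Finally, $\beta>1$ gives $y_r=\Theta(\beta^{r/2})$. \hfill$\Box$

\section{T-BESPIR with a Hidden Pattern}
\subsection{Achievability}
In $\mathsf P_2$ all $N$ nodes are active in both rounds, so the headers are constant. The privacy proof of Section~\ref{sec:ach} then gives~\eqref{eq:user} and~\eqref{eq:eve} with constant $\Lambda_i$. The rate tends to $m/N$ and the secrecy rate tends to $M/m$. Any further rounds are left unused.

\subsection{Converse}
The adversary may use one attack when $\kappa=k$ and no attack when $\kappa=k'\ne k$. By~\eqref{eq:plain}, the law of $(\Omega,Z_\calT)$ given $\kappa=k$ is therefore the same under all attacks.

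\subsubsection{The proof for $C_r^{\mathrm{hidden}}\le1-\frac{B+M}{N}$}
Since $T\ge1$, the expected download from each node does not depend on the attack. Apply Lemma~\ref{lem:cut} with $\calC_1=\dots=\calC_s$ of size $B$ and $\calF=\emptyset$. It shows that the expected downloads from any $m$ nodes add up to at least $L-rN$. Averaging over these sets gives $\frac mND\ge L-rN$. The bound on the secrecy rate is~\eqref{eq:silent}.

\subsubsection{The proof that $N>2B+T$ is necessary}
Suppose that $N\le2B+T$. Partition the nodes into sets $\calT$, $\calF_1$ and $\calF_2$, of sizes at most $T$, $B$ and $B$. With no attack, $Z_\calT$ is independent of $W_k$ by Lemma~\ref{lem:leak}. So some value $z$ of $Z_\calT$ occurs together with two states $\omega$ and $\omega'$ that differ in $W_k$.

Consider the attack that replaces the answers of $\calF_2$ by those they would give in state $\omega'$. The law of $(\Omega,Z_\calT)$ is unchanged, so some execution of this attack has $(\Omega,Z_\calT)=(\omega,z)$. In its transcript, the answers from $\calT$ and $\calF_2$ all agree with $\omega'$. The same transcript can therefore arise from $\omega'$ with only $\calF_1$ corrupted. This contradicts decodability and completes the proof of Theorem~\ref{thm:hidden}.

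\section{Discussion}
\subsection{Local Attacks and Fewer Nodes}
In cryptography, and in the combined adversary of~\cite{ws}, the party that overwrites answers is the same party whose knowledge is to be limited. We say that an attack is \emph{steered by the coalition} $\calT$ if it chooses where and what to write using only $\Omega$, the part of $Z_\calT$ seen so far, and independent randomness. This includes Byzantine nodes that belong to $\calT$. An attack is \emph{steered by the eavesdropper} on $\calE$ if it uses only the part of $Z_\calE$ seen so far and independent randomness.

In T-BESPIR with \emph{local attacks}, we replace~\eqref{eq:user} and~\eqref{eq:eve} by the unconditional constraints~\eqref{eq:plain}. The first is required under attacks steered by $\calT$, and the second under attacks steered by $\calE$. Decodability, database-privacy and the download are defined as before, against the omniscient adversary.

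\begin{theorem}\label{thm:local}
For T-BESPIR with local attacks, the $r$-round capacities satisfy
\[
\sup_rC_r^{\mathrm{local}}=
\begin{cases}
1-\frac{M}{N-B}, & \text{if } N>\max(2B,B+M)\text{ and }\rho\ge\frac{M}{N-B-M},\\
0, & \text{otherwise.}
\end{cases}
\]
In the first case, $C_r^{\mathrm{local}}\ge1/d_r(B)$ for every even $r$. In particular, two rounds achieve $1-\frac{B+M}{N}$.
\end{theorem}

\begin{proof}
\emph{Converse.} If $N\le2B$, split the nodes into two sets of size at most $B$, and let them answer according to two states that differ in $W_k$. The user cannot tell which set is corrupted, so decoding fails. If $N>2B$, note that silencing attacks are steered by every set. So the second claim of Lemma~\ref{lem:leak} holds, Section~\ref{sec:rho} applies, and~\eqref{eq:silent} gives the remaining bounds.

\emph{Achievability.} For even $r$, the recursion~\eqref{eq:rec} and Section~\ref{sec:cor} need only $m\ge1$. Thus $d_r(B)\to h/m$ along even $r$. In $\mathsf P_r$ with $r$ even, only Step 2 used $m>B$. We make two changes, and we now read $\bot$ as the all-zero string.

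First, each query includes a fresh uniform \emph{pad}, which the node adds to its answer and the user subtracts. Tables and selectors refer to queries and answers without pads.

Second, the check of each node $\nu$ is replaced as follows. During the data round, run $N$ extra blocks on the table $F_\nu$, with $\delta=1$ and independent uniform selectors $g_1,\dots,g_N$. In the $j$th of them, node $n$ also adds $\sigma_j\lambda_n^M$, where $\sigma_j$ is a fresh symbol of $S$. The answers in that block form a word $c_j$ of the Reed--Solomon code of length $h+u$ and dimension $M+1$. Its coefficient of degree $M$ is $\langle g_j,F_\nu\rangle+\sigma_j$.

Let $\tilde c_j$ be the received words. Their $N$ syndromes lie in a space of dimension less than $N$. So there is a nonzero $\alpha\in\Fq^N$ for which $\sum_j\alpha_j\tilde c_j$ is a codeword. The user takes the first such $\alpha$ in a fixed order, so $\alpha$ is a function of the errors $\tilde c_j-c_j$. The codeword $\sum_j\alpha_j(\tilde c_j-c_j)$ has weight at most $u$, which is less than the distance $m+u$. It is therefore zero, and the user knows
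\[
\langle g,F_\nu\rangle+\sigma,\qquad\text{where }g=\sum_j\alpha_jg_j,\quad\sigma=\sum_j\alpha_j\sigma_j .
\]
In the check round the user sends $\alpha$ and $g+e$ to all active nodes, where $e$ is the selector of the original Step 2. Each node replies with $\langle g+e,F_\nu\rangle+\sigma$. The majority is correct because $h>B\ge u$. Subtraction yields the check bit $\langle e,F_\nu\rangle$. The extra download and common randomness do not depend on $L$, so the rate and secrecy rate are unchanged in the limit.

\emph{Database-privacy.} All $M+1$ coefficients of each extra block are uniform given everything generated before it. The reply in the check round is a combination of these coefficients plus the check bit. So the whole interaction can again be generated from $(k,W_k)$ and independent randomness.

\emph{The constraints~\eqref{eq:plain}.} Consider an attack steered by a set $\calM$ of at most $M$ nodes. When it overwrites an answer from $\calM$, it knows the additive error that it causes. When it overwrites any other answer, the unseen pad makes the error uniform and independent of everything else so far. That pad has no other effect, so the error may be counted as part of the adversary's own randomness. We may thus assume that the adversary knows all errors, and hence the headers and the vectors $\alpha$.

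It now suffices to show that each other item seen on $\calM$ is uniform given the adversary's earlier view, together with $(\kappa,\Omega)$ for a query and $(\kappa,W_{[1:K]})$ for an answer. The statement about answers is needed only for the eavesdropper. For pads it is clear, and for blocks it was shown in Section~\ref{sec:ach}. Two items remain for each $\nu$, and each is common to all active nodes.

For the query $g+e$, condition on $(\kappa,\Omega)$, the adversary's randomness, the user's randomness outside the $N$ extra blocks, and the query vectors that $\calM$ receives in these blocks. This fixes the earlier view, $\alpha$ and $e$. By~\eqref{eq:query} the $g_j$ remain independent and uniform. Since $\alpha\ne0$, $g+e$ is uniform.

For the reply, condition on $(\kappa,W_{[1:K]})$, the randomness of the user and the adversary, the symbols of $S$ used so far outside these blocks, and the answers of $\calM$ in these blocks. This fixes the eavesdropper's earlier view, $\alpha$ and $\langle g+e,F_\nu\rangle$. By~\eqref{eq:poly} the $\sigma_j$ remain independent and uniform, so the reply is uniform.
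\end{proof}

The argument with pads also applies to the original $\mathsf P_r$. So for $N>2B+M$, one scheme attains the capacity of Theorem~\ref{thm:open} and at the same time satisfies~\eqref{eq:plain} under local attacks.

\subsection{Upload Cost}
The check round uses very long queries. To shorten them, run many copies of $\mathsf P_r$ with a fixed file length side by side, and drop a node from all copies once it fails in one. The analysis is unchanged. Every rate below the capacity of Theorem~\ref{thm:open} is then reached with upload linear in $L$, at a secrecy rate arbitrarily close to $M/m$.

Linear upload is necessary for rates above $m/N$, in all three models. Consider executions with no attack, and let $|\calH|=h$. If two of them have the same $Z_\calH$, the transcript of one can arise from the state of the other by corrupting the nodes outside $\calH$. So $Z_\calH$ determines $W_k$. For $\calM\subset\calH$ of size $M$, Lemma~\ref{lem:leak} gives
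\[
L=H(W_k\mid Z_\calM)\le H(Z_\calH\mid Z_\calM)\le H(Q^r)+\sum_{n\in\calH\setminus\calM}\sum_i\Ex\,\ell_{n,i}.
\]
Averaging over $\calH$ and $\calM$ yields $H(Q^r)\ge\big(1-\frac{m}{NR}\big)L$.

For $N>2B+M$, the rate $m/N$ itself needs only $O(\sqrt L)$ upload. Take $L$ to be a square divisible by $m$. In the first round use $\delta=m$, and reuse one query for all $L/m$ blocks, each with its own table of $Km$ database symbols. As in~\cite{wss}, each set of $h$ nodes yields a candidate for $W_k$, and one candidate is correct. Cut every file into $\sqrt L$ pieces of equal length. In the second round, for each pair of these sets, retrieve a piece of $W_k$ on which their candidates differ, or any piece if they agree. Each piece takes $\sqrt L$ blocks with $\delta=1$, which correct $B$ errors and share one query of length $K\sqrt L$. Only the true file, among the candidates, agrees with all retrieved pieces. The headers are constant and every block uses fresh symbols of $S$, so privacy with a hidden pattern follows as in Section~\ref{sec:ach}.

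\subsection{Open Cases}
We have not determined $C_r^{\mathrm{local}}$ for finite $r\ge2$. The resampling attack is not local, so the converse of Theorem~\ref{thm:open} does not carry over. We also leave open the capacity with an open pattern when $\max(2B,B+M)<N\le2B+M$, and with a hidden pattern when $\max(2B+T,B+E)<N\le2B+E$.

\end{document}
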